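# Finding small infeasible subsets of jobs on a single machine with release dates

Claude

*Autonomous unpublished manuscript*

**Abstract**

In this paper we ask how hard it is to find a small reason why a set of $n$ jobs with release dates and due dates cannot be scheduled on time on one machine. Small infeasible subsets of jobs are what a branch-and-check algorithm needs to tighten its "no-good" cuts. We present an algorithm which, given $k$, either finds an infeasible subset of at most $4k^2$ jobs, or establishes that every subset of at most $k$ jobs is feasible. It runs in time $f(k)\lambda^k n\log n$, where $\lambda\le 2+\log_2(p_{\max}/p_{\min})$ and $f$ is doubly exponential. It is therefore a fixed-parameter algorithm when the processing times are polynomially bounded. We then show that deciding whether an infeasible subset of at most $k$ jobs exists is W[1]-hard, even for polynomially bounded data with $\lambda\le 9$ which satisfy the relaxation of Sadykov and Wolsey. This exact problem becomes fixed-parameter tractable if the number of distinct processing times is a second parameter.

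## 1 Introduction

We are given one machine and a set $N=\{1,\dots,n\}$ of jobs. Job $j$ has an integer processing time $p_j\ge1$ and a *window* $[r_j,d_j]$, bounded by an integer release date and an integer due date. A schedule is *feasible* if every job runs inside its window without interruption and no two jobs overlap. A set of jobs is *infeasible* if it has no feasible schedule. Our aim is to find an infeasible subset of $N$ with few jobs.

The question comes from the branch-and-check algorithm of Sadykov [15] for the problem $1\mid r_j\mid\sum w_jU_j$. There every infeasible subset gives a cut, and the experiments show that much is gained by reducing these subsets. Sadykov remarks that a minimum infeasible subset appears very hard to find, since testing feasibility is already strongly $\mathcal{NP}$-hard [12]. He therefore uses a modification of the algorithm of Carlier [3] as a heuristic. This heuristic always works on the first late job of a schedule. If a large minimal infeasible set is followed much later by a small one, it returns the large one.

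The hardness of the feasibility test does not settle the matter, because a subset of $k$ jobs can be tested in time which depends only on $k$. The difficulty is to locate it among the $\binom nk$ candidates. We ask whether this enumeration can be avoided.

Most earlier work on infeasible sets of jobs aims at subsets which are minimal with respect to inclusion. Mencía et al. [13] compute such subsets for one-machine sequencing. Saken et al. [17] compare several ways of obtaining them in logic-based Benders decomposition. A minimal subset can be much larger than a minimum one. General methods for minimum subsets, based on hitting sets, were given by Ignatiev et al. [9] for Boolean formulas and by Fischetti [6] for mixed-integer programs. The minimum problem is $\mathcal{NP}$-hard even for linear inequalities [1].

The size of the subset was studied as a parameter by Fellows et al. [5]. They proved that finding $k$ contradictory clauses in a formula is W[1]-complete, and that it is fixed-parameter tractable for formulas of locally bounded treewidth. De Haan et al. [8] extended this study to constraint satisfaction. Parameterized results on scheduling with windows concern other parameters, such as the slack of the jobs [2], the number of distinct values in the data [11], or the number of jobs to be scheduled [14]. We know of no earlier method for our problem with a worst-case bound essentially better than enumeration, even if the output may have any size bounded by a function of $k$.

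Our main result is such a method. If $N$ contains an infeasible subset of at most $k$ jobs, we find one of at most $4k^2$ jobs in time $f(k)\lambda^kn\log n$. Here $\lambda$ is the number of distinct values obtained by rounding the processing times up to powers of two. The windows are arbitrary, and the subset found is infeasible for the original data. For polynomially bounded processing times and any $\varepsilon>0$, the time is at most $g(k,\varepsilon)\,n^{1+\varepsilon}$. We also prove that $4k^2$ cannot be replaced by $k$ unless $\mathrm{FPT}=\mathrm{W}[1]$. This remains true for sets of jobs which satisfy the initial master problem of [15]. The results are theoretical: $f$ is doubly exponential, and we report no experiments.

Section 2 recalls the cuts and collects three elementary tools. In Section 3 we use these tools to solve the problem exactly when there are few distinct processing times. Section 4 presents the main algorithm. The hardness result is proved in Section 5, with one construction deferred to the Appendix. Section 6 lists some open questions.

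## 2 "No-good" cuts and monotone systems

In the master problem of [15], the binary variable $x_l$ equals 1 if job $l$ is on time. For $r<d$, let

$$A_l(r,d)=\min\Big[d-r,\ \big(p_l-\max\{(r-r_l)^+,(d_l-d)^+\}\big)^+\Big].$$

A job $l$ which runs in its window without interruption spends at least $A_l(r,d)$ time units in $[r,d]$. The master problem contains the resulting relaxation of Sadykov and Wolsey [16]:

$$\sum_{l\in N}A_l(r_i,d_j)\,x_l\le d_j-r_i\qquad\forall i,j\in N:\ r_i<d_j.\tag{1}$$

When the jobs selected by the master problem contain an infeasible subset $S$, one adds the "no-good" cut

$$\sum_{j\in S}x_j\le|S|-1.\tag{2}$$

**Example.** Take three jobs with $(r_j,p_j,d_j)$ equal to $(1,1,2)$, $(0,2,5)$ and $(0,2,5)$. The vector $x=(1,1,1)$ satisfies (1). However, both long jobs would have to run in $[2,5]$, so the set is infeasible. Thus the subsets which matter in (2) cannot be found by looking for an overloaded interval $[r_i,d_j]$.

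From now on jobs are numbered so that $d_1\le\dots\le d_n$, and are identified with their numbers. We assume $k\le n$. Supersets of infeasible sets are infeasible, so it suffices to consider subsets of exactly $k$ jobs. Running times count arithmetic operations, including rounding to an integer or to a power of two.

A *run* of a sequence is a nonempty block of consecutive elements. The first lemma is standard. It follows by starting each job as early as possible.

**Lemma 1** *A sequence of jobs can be processed feasibly in the given order if and only if every run $C$, with first job $a$ and last job $b$, satisfies*

$$r_a+\sum_{j\in C}p_j\le d_b.\tag{3}$$

A *monotone system* has variables $v_1,\dots,v_k$, where $v_h$ ranges over a list $L_h\subseteq N$. Each constraint has the form

$$F(v_a)\le G(v_b)\qquad\text{or}\qquad F(v_a)<G(v_b),\tag{4}$$

where $F$ is nondecreasing on $L_a$ and $G$ is nondecreasing on $L_b$. We allow $a=b$. It is well known that propagation solves such systems [10, 18].

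**Lemma 2** *A monotone system with $c$ constraints can be solved, or shown to have no solution, with $O(ckn)$ evaluations of its functions.*

**Proof.** Start each variable at the first element of its list. We maintain $v\le v'$ componentwise for every solution $v'$. If $v$ violates a constraint (4), then no solution has $v'_b=v_b$, because $F(v'_a)\ge F(v_a)$. We may therefore advance $v_b$ to the next element of $L_b$. After at most $kn$ steps, either $v$ is a solution or a list is exhausted. □

Call a list of jobs *agreeable* if $r_j$ is nondecreasing in $j$ on it. Suppose that $N$ is partitioned into groups. For $z\le r_j$, let $\rho(j,z)$ be the number of jobs $i\le j$ in the group of $j$ with $r_i\ge z$. All these jobs have their windows in $[z,d_j]$. The *depth* of $j$ is $\delta(j)=\rho(j,r_j)$.

**Lemma 3** *The jobs of one group with the same depth form an agreeable list.*

**Proof.** Let $i<j$ be in one group, with $r_i\ge r_j$. Every job counted in $\delta(i)$ is counted in $\delta(j)$, and $\delta(j)$ also counts $j$. Hence $\delta(j)>\delta(i)$. □

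For any $K$, the values $\min\{\delta(j),K\}$ can be computed in time $O(Kn)$. It suffices to scan each group while keeping the $K$ latest release dates seen.

## 3 An exact algorithm for few processing times

Once the processing times of the $k$ jobs are known, inequality (3) involves only two unknown jobs. Theorem 1 exploits this. The plan of dividing the objects into chains and solving a monotone system was used by Gajarský et al. [7] for embeddings of partial orders.

**Theorem 1** *Suppose that there are $\omega$ distinct processing times. In time $2^{O(k^3)}\omega^kn\log n$ one can find an infeasible subset of $k$ jobs, or establish that there is none.*

**Proof.** Group the jobs by processing time. Let $S=\{j_1<\dots<j_k\}$ be an infeasible subset with the smallest sum of job numbers. Suppose that $\delta(j)>k$ for some $j\in S$. Then there is a job $i<j$ outside $S$ with the same processing time and with its window inside that of $j$. Replacing $j$ by $i$ keeps $S$ infeasible and decreases the sum. So all depths in $S$ are at most $k$.

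Let $P_{ab}$ be the smallest subset sum of $p_{j_1},\dots,p_{j_k}$ which exceeds $d_{j_b}-r_{j_a}$, if there is one. We enumerate all possibilities for the processing times and depths of the $j_h$ and for the values $P_{ab}$. There are at most $\omega^kk^k(2^k+1)^{k^2}$ of them. For each, let $L_h$ be the list of jobs with the processing time and depth prescribed for $j_h$, and impose

$$v_1<\dots<v_k,\qquad d_{v_b}<r_{v_a}+P_{ab}\ \text{ whenever }P_{ab}\text{ exists}.$$

By Lemma 3 this system is monotone. We solve it and, if a solution is found, test it for feasibility.

For the correct guess, $(j_1,\dots,j_k)$ is a solution. Moreover, each inequality (3) which fails for $S$ also fails for the corresponding jobs of any other solution. By Lemma 1 the solution found is infeasible. □

## 4 An approximation algorithm for arbitrary processing times

In general there are $n^k$ choices for the processing times, and the sum in (3) is not monotone in the jobs involved. The idea is to accompany each selected job by $4k-1$ jobs of similar length. If all these jobs can be scheduled, then each selected job either has so much room that its exact length is irrelevant, or is one of a bounded number of candidates determined by its position in time. This will let us replace the left-hand side of (3) by a monotone function of $r_a$ alone.

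We first introduce some definitions. The *class* of job $j$ is the power of two $q$ with $q/2<p_j\le q$. Let $\lambda$ be the number of classes which occur. In this section the groups used to define $\rho$ and $\delta$ are the classes.

The *bundle* $B(j)$ consists of $j$ and of the $4k-1$ jobs with the latest release dates among the jobs $i<j$ of the same class. Ties are broken arbitrarily, and if there are fewer such jobs we take them all. By definition,

$$\rho(j,z)\ge4k\ \Longrightarrow\ B(j)\text{ has }4k\text{ jobs, all with windows in }[z,d_j].\tag{5}$$

A job $j$ is *crowded* if $\delta(j)\ge4k$. Each class has $4k$ *layers*. The first $4k-1$ layers consist of the jobs of depth $1,\dots,4k-1$, respectively. The last layer consists of the crowded jobs $j$ for which no crowded job $i<j$ of the same class has $r_i\ge r_j$. Every layer is agreeable. The window of any crowded job $j$ contains the window of a job in the last layer of its class: take the first crowded job $i$ of the class with $r_i\ge r_j$.

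Fix classes $q_1\ge\dots\ge q_k$. A *tuple* is a vector $v=(v_1,\dots,v_k)$ in which $v_h$ belongs to a layer of class $q_h$. It is *proper* if only crowded jobs occur in it more than once. Let $B(v)=\bigcup_hB(v_h)$. This set has at most $4k^2$ jobs.

A *code* is a rule for recovering some jobs from a single point in time. It consists of a set $D\subseteq\{1,\dots,k\}$ and, for each $h\in D$, of

- signs $\varepsilon_{hg}\in\{-1,0,1\}$ for $g<h$;
- an integer offset $e_h$ with $|e_h|\le7k$;
- a rank $\rho_h\in\{1,\dots,4k-1\}$.

Given a time $t$, the code defines lengths $\ell_1(t),\dots,\ell_k(t)$ in this order. For $h\notin D$, put $\ell_h(t)=q_h$. For $h\in D$, put

$$\tau_h(t)=t+\sum_{g<h}\varepsilon_{hg}\ell_g(t),\qquad c_h(t)=\lfloor\tau_h(t)/q_h\rfloor.\tag{6}$$

Let $\phi_h(t)$ be the $\rho_h$-th job, in the order of job numbers, among the jobs of class $q_h$ released at or after $(c_h(t)+e_h)q_h$. Let $\ell_h(t)$ be its processing time. If there is no such job, put $\phi_h(t)=n+1$ and $\ell_h(t)=q_h$.

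There are $2^{O(k^2)}$ codes. The *signature* of $t$ under a code is the vector of residues $c_h(t)\bmod(k+1)$, $h\in D$. Proposition 1 shows that fixing the signature makes a code monotone.

**Proposition 1** *Fix a code. On any set of times with the same signature, the functions $\phi_h(t)$, $h\in D$, and $t+\sum_{h\in C}\ell_h(t)$, $C\subseteq\{1,\dots,k\}$, are nondecreasing.*

**Proof.** Let $t<t'$ have the same signature. If $c_h(t)=c_h(t')$ for all $h\in D$, then the code gives the same jobs and lengths at $t$ and $t'$, and the claim is clear.

Otherwise, let $g\in D$ be the first index with $c_g(t)\ne c_g(t')$. The lengths with smaller indices agree, so $\tau_g(t')-\tau_g(t)=t'-t>0$. Since the residues agree, $c_g(t')\ge c_g(t)+k+1$. Therefore $t'-t>kq_g$.

For $h\ge g$ we have $|\ell_h(t')-\ell_h(t)|\le q_h\le q_g$. Hence every function $t+\sum_h\varepsilon_h\ell_h(t)$ with coefficients in $\{-1,0,1\}$ is larger at $t'$ than at $t$. This covers the sums in the statement and all the $\tau_h$. Finally, when $\tau_h$ increases, the set of jobs from which $\phi_h$ is selected can only shrink, so $\phi_h$ cannot decrease. □

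Proposition 2 is the main step. It shows that if $B(v)$ is feasible, then the jobs of $v$ have an order whose feasibility can be verified by codes.

**Proposition 2** *Let $v$ be a proper tuple such that $B(v)$ is feasible. Then there is an ordering $\pi$ of $\{1,\dots,k\}$ with the following property. For every run $C$ of $\pi$, with first index $a$ and last index $b$, there is a code such that*

$$v_h\text{ is not crowded and }\phi_h(r_{v_a})=v_h\qquad\forall h\in D,\tag{7}$$

$$r_{v_a}+\sum_{h\in C}\ell_h(r_{v_a})\le d_{v_b}.\tag{8}$$

**Proof.** Fix a feasible schedule $\sigma$ of $B(v)$.

1. We classify the indices $h=1,\dots,k$ in this order. The *cover* of $h$ is the set of intervals occupied in $\sigma$ by the jobs $v_g$ such that $g$ is tight and $q_g>q_h$. Index $h$ is *tight* if at most $(2k-1)q_h$ time units of the window of $v_h$ lie outside its cover. Otherwise $h$ is *loose*.

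Let $h$ be tight. If $r_{v_h}$ is an interior point of an interval of the cover, let $z_h$ be the start of that interval. Otherwise let $z_h=r_{v_h}$. In both cases $z_h$ is not interior to an interval of the cover, and

$$\text{at most }(2k-1)q_h\text{ time units of }[z_h,d_{v_h}]\text{ lie outside the cover of }h.\tag{9}$$

Put $z'_h=q_h\lfloor z_h/q_h\rfloor$. Less than $2kq_h$ time units of $[z'_h,d_{v_h}]$ lie outside the cover. The jobs of $B(v_h)$ have class $q_h$, so they run outside the cover, and $4k$ of them would need more than $2kq_h$ time units. By (5),

$$\rho(v_h,z'_h)\le4k-1.\tag{10}$$

In particular $v_h$ is not crowded. As $v$ is proper, the jobs with tight indices are distinct.

2. We assign to every index $h$ a *slot* $I_h$ in the window of $v_h$, so that no two slots overlap. For tight $h$, the slot is the interval occupied by $v_h$ in $\sigma$. The rest of $\sigma$ is discarded.

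The loose indices then receive slots of length $q_h$, in nondecreasing order of class. When $h$ is treated, more than $(2k-1)q_h$ time units of its window lie outside its cover. At most $k-1$ slots are present, and those which are not in the cover have length at most $q_h$. So more than $kq_h$ time units of the window are free. They form at most $k$ intervals, and one of these can hold $I_h$.

Let $s_h$ be the start of $I_h$, and let $\pi$ be the order of the slots.

3. Fix a run $C$ of $\pi$ from $a$ to $b$. Put

$$t=r_{v_a},\qquad\Delta=d_{v_b}-t-\sum_{h\in C}|I_h|.$$

The slots of $C$ lie in $[t,d_{v_b}]$. Hence $\Delta\ge0$ and $0\le s_a-t\le\Delta$. For two times $y$ and $y'$, let $\mu_h(y,y')$ be the amount of time between them which lies outside all slots $I_g$ with $q_g>q_h$. Define

$$D=\{h:\ h\text{ is tight},\ \ q_h>\Delta/k,\ \ \mu_h(s_a,s_h)\le4kq_h\}.$$

This set has two properties.

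*(a) If $h\in C$ is tight and $q_h>\Delta/k$, then $h\in D$.* Indeed, $[s_a,s_h]$ consists of slots of $C$ and of at most $\Delta$ other time units. So $\mu_h(s_a,s_h)\le kq_h+\Delta\le2kq_h$.

*(b) Let $h\in D$, and let $g$ be tight with $q_g>q_h$. If $I_g$ lies between $s_a$ and $s_h$, or in $[z_h,s_h]$, then $g\in D$.* Indeed, (9) gives $\mu_h(z_h,s_h)\le2kq_h$. Since $q_g\ge2q_h$,

$$\mu_h(s_a,s_g)\le\mu_h(s_a,s_h)+\mu_h(z_h,s_h)\le6kq_h\le3kq_g.$$

Passing from $\mu_h$ to $\mu_g$ adds at most $k$ slots, each of length at most $q_g$. Thus $\mu_g(s_a,s_g)\le4kq_g$. Also $q_g>q_h>\Delta/k$.

4. We define the rest of the code by induction over $h\in D$, so that $\phi_h(t)=v_h$. Suppose this has been done for the indices of $D$ smaller than $h$. Then $\ell_g(t)=|I_g|$ for every $g<h$ which is loose or belongs to $D$.

Move from $t$ to $s_a$, then to $s_h$, and then back to $z_h$.

- The first move has length at most $\Delta<kq_h$.
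- The second move crosses some whole slots of class larger than $q_h$, and at most $4kq_h$ other time units.
- The third move crosses some whole intervals of the cover of $h$, and at most $2kq_h$ other time units.

Let $\varepsilon_{hg}$ be the signed number of these crossings of $I_g$, counted as positive from left to right. A slot crossed in both the second and the third move is crossed in opposite directions, so $\varepsilon_{hg}\in\{-1,0,1\}$. If $\varepsilon_{hg}\ne0$, then $q_g>q_h$, so $g<h$. Moreover, by (b), $g$ is loose or belongs to $D$. It follows that

$$|z_h-\tau_h(t)|\le7kq_h.$$

We may therefore choose $e_h=\lfloor z_h/q_h\rfloor-c_h(t)$, which gives $(c_h(t)+e_h)q_h=z'_h$. By (10) we may choose $\rho_h=\rho(v_h,z'_h)$. Then $\phi_h(t)=v_h$. This completes the induction and proves (7).

It remains to prove (8). If $h\in C$ is loose or belongs to $D$, then $\ell_h(t)=|I_h|$. By (a), any other $h\in C$ has $\ell_h(t)=q_h\le\Delta/k$. Hence $\sum_{h\in C}\ell_h(t)\le\sum_{h\in C}|I_h|+\Delta=d_{v_b}-t$. □

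We now list the information which the algorithm guesses. The *type* of a tuple $v$ records

1. the layer of each $v_a$, and the signature of $r_{v_a}$ under each code;
2. the outcome ($<$, $=$ or $>$) of comparing $v_a$ with $v_b$, for all $a,b$;
3. the outcome of comparing $\phi_h(r_{v_a})$ with $v_h$, for all $a$, all codes and all $h\in D$;
4. the outcome of comparing the two sides of (8), for all $a,b$, all codes and all $C\subseteq\{1,\dots,k\}$.

A type has $2^{O(k^2)}$ entries, each with at most $4k$ values. Proposition 3 shows that the right type guarantees infeasibility.

**Proposition 3** *Let $S=\{j_1,\dots,j_k\}$ be infeasible, where $j_h$ has class $q_h$. Then there is a tuple $v^*$ such that $B(v)$ is infeasible for every tuple $v$ of the same type as $v^*$.*

**Proof.** If $j_h$ is not crowded, put $v^*_h=j_h$. Otherwise let $v^*_h$ be a job of the last layer of class $q_h$ whose window lies in that of $j_h$. The tuple $v^*$ is proper.

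Let $v$ have the same type, and suppose that $B(v)$ is feasible. By items 1 and 2, $v$ is proper. Take the ordering $\pi$ given by Proposition 2. Consider any run $C$ of $\pi$, from $a$ to $b$, together with its code. By items 1, 3 and 4, statements (7) and (8) also hold for $v^*$.

For $h\in D$ the job $v^*_h$ is not crowded, so $v^*_h=j_h$ and $\ell_h(r_{v^*_a})=p_{j_h}$. For $h\notin D$ we have $\ell_h(r_{v^*_a})=q_h\ge p_{j_h}$. Therefore

$$r_{j_a}+\sum_{h\in C}p_{j_h}\ \le\ r_{v^*_a}+\sum_{h\in C}\ell_h(r_{v^*_a})\ \le\ d_{v^*_b}\ \le\ d_{j_b}.$$

By Lemma 1, $S$ can be processed in the order $\pi$, a contradiction. □

The resulting procedure is given in Algorithm 1.

**Algorithm 1** Search for a small infeasible subset

```
1: compute the classes, layers and bundles;
2: for all sequences of classes q_1 ≥ ... ≥ q_k do
3:    for all assignments of values to the entries of a type do
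4:       look for a tuple v of this type, using Lemma 2;
5:       if v is found and B(v) is infeasible then return B(v);
6:    end for
7: end for
8: report that every subset of at most k jobs is feasible.
```

**Theorem 2** *Algorithm 1 either returns an infeasible subset of at most $4k^2$ jobs, or correctly reports that every subset of at most $k$ jobs is feasible. It runs in time $f(k)\lambda^kn\log n$, where $f(k)=2^{2^{O(k^2)}}$.*

**Proof.** We first justify line 4. Let $L_a$ be the list of jobs of class $q_a$ which have the layer and the signatures prescribed for $v_a$. This list is agreeable. By Proposition 1, every quantity compared in items 2–4 is a nondecreasing function of one variable on its list. Each prescribed outcome is thus expressed by one or two constraints (4). So the tuples of a given type are exactly the solutions of a monotone system.

A returned set has been tested in line 5, so it is infeasible. If an infeasible subset of $k$ jobs exists, then by Proposition 3 the test succeeds for some classes and some type. Hence line 8 is correct.

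The layers and bundles are found by scanning each class in the order of job numbers. Another scan, by decreasing release date, stores for each release date $z$ the first $4k-1$ jobs of the class released at or after $z$. Each value $\phi_h(t)$ is then found by binary search. The test in line 5 enumerates at most $(4k^2)!$ sequences. There are at most $\lambda^k$ choices in line 2 and $2^{2^{O(k^2)}}$ choices in line 3, which gives the bound. □

**Corollary 1** *Let $N$ be infeasible, let $k^*$ be the minimum size of an infeasible subset, and let $P=p_{\max}/p_{\min}$. For every $\varepsilon>0$, an infeasible subset of at most $4(k^*)^2$ jobs can be found in time $g(k^*,\varepsilon)P^\varepsilon n\log n$, for some function $g$. The value $k^*$ need not be known.*

**Proof.** Run Algorithm 1 for $k=1,2,\dots$ until a subset is returned. This happens for some $k\le k^*$. We have $\lambda\le2+\log_2P$. The inequality $y^k\le k!\,e^y$ with $y=\varepsilon\lambda\ln2$ gives $\lambda^k\le k!\,(\varepsilon\ln2)^{-k}(4P)^\varepsilon$. □

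## 5 Hardness of the exact problem

In this section we show that the approximation in Theorem 2 cannot be avoided unless $\mathrm{FPT}=\mathrm{W}[1]$. We reduce from the problem of deciding whether a graph $G$ has a clique of size $\kappa$, which is W[1]-complete [4]. Let $G$ have vertices $1,\dots,\nu$ and at least one edge, and let $2\le\kappa\le\nu$.

We first express the clique problem by inequalities along a sequence. Let $w_1,\dots,w_s$ be an Euler tour of the complete loopless digraph on $\{1,\dots,\kappa\}$, so that $s=\kappa(\kappa-1)+1$. Put $m=2s+1$. With $u,u'$ ranging over the vertices of $G$, define

$$R_1=\{(0,u)\},\qquad R_m=\{(-u,0)\},$$

$$R_{2i}=\{(u,-u)\}\ \ (1\le i\le s),\qquad R_{2i+1}=\{(-u,u'):uu'\text{ is an edge}\}\ \ (1\le i<s).$$

Let $Q$ consist of the pair $(0,m)$ and of the pairs $(2i-1,2i'-1)$ and $(2i,2i')$ for all $i<i'$ with $w_i=w_{i'}$.

**Proposition 4** *The graph $G$ has a clique of size $\kappa$ if and only if one can select $(y_l,y'_l)\in R_l$ for $l=1,\dots,m$ so that*

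$$y'_l\le y_{l+1}\qquad\forall l<m,\tag{11}$$

$$\sum_{l=i+1}^{j}(y'_l-y_l)\ge0\qquad\forall(i,j)\in Q.\tag{12}$$

**Proof.** Since $y_1=y'_m=0$, inequality (12) for $(0,m)$ reads $\sum_{l<m}(y'_l-y_{l+1})\ge0$. So this inequality and (11) hold together exactly when $y'_l=y_{l+1}$ for all $l<m$. Such selections correspond to walks $u_1,\dots,u_s$ in $G$, with $y'_{2i-1}=u_i$ and $y'_{2i}=-u_i$.

For such a selection, the sum in (12) for any other pair $(i,j)\in Q$ equals $y'_j-y'_i$. These inequalities therefore state that $u_i=u_{i'}$ whenever $w_i=w_{i'}$. Consecutive labels of the tour are distinct, and every two distinct labels are consecutive somewhere. Hence a walk with this property exists exactly when $G$ has $\kappa$ pairwise adjacent vertices. □

We now construct the jobs. Negative times are allowed, as they can be removed by a shift. Put

$$\gamma=20\nu\sum_l|R_l|,\qquad T=2m-1+|Q|,\qquad U=2(m+1)\gamma,\qquad M=10TU.$$

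For each $l$ and each $(y,y')\in R_l$, the set $J_l$ contains a *choice job* with

$$p=5\nu+y'-y,\qquad r=l\gamma-y'-p,\qquad d=3M+l\gamma-y+p.\tag{13}$$

The choice jobs have lengths between $3\nu$ and $7\nu$, and total length less than $\gamma/2$. The window of a job in $J_l$ satisfies

$$[l\gamma,\ 3M+l\gamma]\ \subseteq\ [r,d]\ \subseteq\ [(l-\tfrac12)\gamma,\ 3M+(l+\tfrac12)\gamma].\tag{14}$$

In particular, all these windows contain $[U,3M]$.

Table 1 defines $T$ *tests*, numbered $t=1,\dots,T$ in any order. Each has an interval $[a_t,b_t]$ and a slack $H_t$.

| Test | $a_t$ | $b_t$ | $H_t$ |
|---|---|---|---|
| A$(l)$, $1\le l\le m$ | $(l-\frac12)\gamma$ | $3M+(l+\frac12)\gamma$ | $0$ |
| B$(l)$, $1\le l<m$ | $l\gamma-\nu$ | $3M+(l+1)\gamma+\nu$ | $2\nu-1$ |
| C$(i,j)$, $(i,j)\in Q$ | $(i+\frac12)\gamma$ | $3M+(j+\frac12)\gamma$ | $5\nu(j-i)-1$ |

Table 1: The tests

All tests satisfy

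$$0\le a_t\le U/2,\qquad\gamma\le b_t-3M\le U/2,\qquad0\le H_t<\gamma/2.\tag{15}$$

The remaining jobs form a *frame*. The frame forces every feasible schedule to pick one test and to fill its interval up to the slack. The next proposition is proved in the Appendix.

**Proposition 5** *One can construct in polynomial time a set $F$ of $4T+3$ jobs, with data bounded by a polynomial in $M$ and with at most six classes, such that:*

1. *for every feasible schedule of $F$ there is a test $t$ such that jobs of $F$ of total length $b_t-a_t-H_t$ run entirely inside $[a_t,b_t]$;*
2. *for every test $t$ and every interval $[a,b]\subseteq[a_t,b_t]$ of length $b_t-a_t-H_t+H$, where $H\ge0$, some feasible schedule of $F$ is idle in $[0,a]$, in $[b,3M+U]$, and in an interval of length $H$ inside $[2M,3M]$;*
3. *if any one job is removed from $F$, the other jobs have a feasible schedule which is idle in an interval of length $U$ inside $[U,3M]$;*
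4. *$F$ has a preemptive schedule which is idle in an interval of length $U$ inside $[U,3M]$, and in which every job $l$ spends at least $A_l(r,d)$ time units in every interval $[r,d]$.*

**Theorem 3** *Deciding whether $N$ has an infeasible subset of at most $k$ jobs is W[1]-hard with parameter $k$. This holds even if the data are polynomially bounded in $n$, $\lambda\le9$, and the vector $x=(1,\dots,1)$ satisfies (1).*

**Proof.** Let $N=F\cup J_1\cup\dots\cup J_m$ and $k=4T+3+m$. The value $k$ depends only on $\kappa$, and the data are polynomially bounded. The choice jobs have at most three classes, so $\lambda\le9$. Insert all choice jobs into the idle interval of property 4. In the resulting schedule every job $l$ spends at least $A_l(r,d)$ time units in every interval $[r,d]$, so (1) holds.

By property 3, removing any job of $F$ makes $N$ feasible. Removing a whole set $J_l$ also makes $N$ feasible. To see this, apply property 2 to test A$(l)$ with $[a,b]=[a_t,b_t]$. By (14), the sets before $J_l$ fit in $[a_t-\gamma/2,a_t]$, and the sets after it fit in $[b_t,b_t+\gamma/2]$.

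Therefore an infeasible subset of at most $k$ jobs must consist of $F$ and of exactly one job from each $J_l$. Let $S$ be any set of this form. Denote its job from $J_l$ by $j_l$, and the corresponding pair by $(y_l,y'_l)$. We claim that $S$ is feasible if and only if one of the inequalities (11)–(12) fails. The theorem then follows from Proposition 4.

Suppose first that $S$ has a feasible schedule, and let $t$ be a test given by property 1. We consider three cases.

1. The test is A$(l)$. The window of $j_l$ lies in $[a_t,b_t]$ and $H_t=0$, so this case is impossible.

2. The test is B$(l)$. Both $j_l$ and $j_{l+1}$ are longer than $H_t$, so neither runs entirely in $[a_t,b_t]$. By (14), $j_l$ starts before $a_t$ and $j_{l+1}$ ends after $b_t$. Frame jobs of total length $b_t-a_t-H_t=3M+\gamma+1$ thus run between them. By (13), these frame jobs lie in

$$[\,l\gamma-y'_l,\ \ 3M+(l+1)\gamma-y_{l+1}\,].\tag{16}$$

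Hence $y'_l-y_{l+1}\ge1$, and (11) fails.

3. The test is C$(i,j)$. The windows of the selected jobs of $J_{i+1},\dots,J_j$ lie in $[a_t,b_t]$. Their total length is $5\nu(j-i)+\sum_{l=i+1}^j(y'_l-y_l)$, and it is at most $H_t$. Hence (12) fails.

Conversely, suppose that (11) fails for $l$. Apply property 2 to test B$(l)$ and to the interval (16). Start $j_l$ at its release date, and finish $j_{l+1}$ at its due date. Process the earlier choice jobs in $[(l-1)\gamma,(l-\frac12)\gamma]$, and the later ones in $[3M+(l+\frac32)\gamma,3M+(l+2)\gamma]$. By (13) and (14), this schedule is feasible.

Finally, suppose that (12) fails for $(i,j)$. Apply property 2 to test C$(i,j)$ with $[a,b]=[a_t,b_t]$. The selected jobs of $J_{i+1},\dots,J_j$ fit in the idle interval of length $H_t$. The earlier choice jobs fit in $[a_t-\gamma/2,a_t]$, and the later ones in $[b_t,b_t+\gamma/2]$. □

## 6 Conclusions

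We studied the cost of finding a "no-good" cut with few variables. For polynomially bounded processing times, a cut with at most $4k^2$ variables can be found in time $g(k,\varepsilon)\,n^{1+\varepsilon}$ whenever one with $k$ variables exists. In particular, a set of such jobs which is infeasible for a small reason can be recognized as infeasible in this time, however hard the rest of the instance is. Finding a shortest cut is W[1]-hard, and the relaxation (1) does not remove this difficulty. The exact problem is fixed-parameter tractable when the number of distinct processing times is also a parameter.

Three questions remain open. First, we do not know whether $4k^2$ can be replaced by $O(k)$. Second, for processing times written in binary, $\lambda$ can be as large as $n$, and we do not know whether the factor $\lambda^k$ can be avoided. Third, the enumeration of types is far too expensive for practical use. It would be interesting to guess only those comparisons which a search of Carlier's kind shows to be relevant.

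## References

[1] E. Amaldi, M.E. Pfetsch, L.E. Trotter. On the maximum feasible subsystem problem, IISs and IIS-hypergraphs, Mathematical Programming 95 (2003) 533-554.

[2] R. van Bevern, R. Niedermeier, O. Suchý. A parameterized complexity view on non-preemptively scheduling interval-constrained jobs: few machines, small looseness, and small slack, Journal of Scheduling 20 (2017) 255-265.

[3] J. Carlier. The one-machine sequencing problem, European Journal of Operational Research 11 (1982) 42-47.

[4] R.G. Downey, M.R. Fellows. Fixed-parameter tractability and completeness II: on completeness for W[1], Theoretical Computer Science 141 (1995) 109-131.

[5] M.R. Fellows, S. Szeider, G. Wrightson. On finding short resolution refutations and small unsatisfiable subsets, Theoretical Computer Science 351 (2006) 351-359.

[6] M. Fischetti. Lower bounds for minimum-cardinality infeasible subsystems in mixed-integer linear programs, arXiv:2611.39046 (2026).

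[7] J. Gajarský, P. Hliněný, J. Obdržálek, S. Ordyniak. Faster existential FO model checking on posets, Logical Methods in Computer Science 11(4) (2015).

[8] R. de Haan, I. Kanj, S. Szeider. On the parameterized complexity of finding small unsatisfiable subsets of CNF formulas and CSP instances, ACM Transactions on Computational Logic 18(3) (2017), article 21.

[9] A. Ignatiev, A. Previti, M. Liffiton, J. Marques-Silva. Smallest MUS extraction with minimal hitting set dualization, in: Proceedings of CP 2015. LNCS 9255, Springer, 2015. 173-182.

[10] P.G. Jeavons, M.C. Cooper. Tractable constraints on ordered domains, Artificial Intelligence 79 (1995) 327-339.

[11] M. Kaul, M. Mnich, H. Molter. Single-machine scheduling to minimize the number of tardy jobs with release dates, in: Proceedings of IPEC 2024. LIPIcs 321, 2024, article 19.

[12] J.K. Lenstra, A.H.G. Rinnooy Kan, P. Brucker. Complexity of machine scheduling problems, Annals of Discrete Mathematics 1 (1977) 343-362.

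[13] R. Mencía, C. Mencía, J. Marques-Silva. Efficient reasoning about infeasible one machine sequencing, in: Proceedings of the 33rd International Conference on Automated Planning and Scheduling (ICAPS), 2023.

[14] J. Nederlof, C. Swennenhuis. Parameterized complexity of partial scheduling, arXiv:1912.03185 (2019).

[15] R. Sadykov. A branch-and-check algorithm for minimizing the sum of the weights of the late jobs on a single machine with release dates, CORE Discussion Paper 2005/57, Université Catholique de Louvain (2005).

[16] R. Sadykov, L.A. Wolsey. Integer programming and constraint programming in solving a multimachine assignment scheduling problem with deadlines and release dates, INFORMS Journal on Computing 18(2) (2006) 209-217.

[17] A. Saken, E. Karlsson, S.J. Maher, E. Rönnberg. Computational evaluation of cut-strengthening techniques in logic-based Benders' decomposition, Operations Research Forum 4 (2023).

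[18] P. Van Hentenryck, Y. Deville, C.-M. Teng. A generic arc-consistency algorithm and its specializations, Artificial Intelligence 57 (1992) 291-321.

## Appendix

Here we construct the frame and prove Proposition 5. As in the usual hardness proofs for this problem [12], jobs without slack divide the time axis into zones. Notice that $T\ge2$, so $U\le M/20$.

Two unit jobs, the *walls*, have windows $[-U-1,-U]$ and $[3M+2U,3M+2U+1]$. Between them lies the *middle zone*, of length at most $3.15M$. A *left zone* and a *right zone* adjoin the walls from outside. The three zones and the walls make up the *horizon*.

Put $\eta_t=b_t-3M-H_t-1$. By (15), $0\le\eta_t\le U/2$. Put also $\Omega=4TM$. Besides the walls, $F$ contains:

- for each test $t$, a job $X_t$ of length $2M+tU-a_t$, with window from $a_t$ to the end of the horizon;
- for each test $t$, a job $Y_t$ of length $M-tU+\eta_t$, with window from the start of the horizon to $b_t$;
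- a unit job $o$ with window $[2M,2.2M]$;
- $T$ *short fillers* of length $\Omega$ and $T$ *long fillers* of length $\Omega+U$, whose window is the whole horizon.

The lengths of the $X_t$ lie in $[2M,2.1M]$, and those of the $Y_t$ in $[0.9M,M]$. These jobs have at most three classes, the fillers at most two, and the unit jobs one. The jobs $X_t$, $o$ and $Y_t$ have total length $b_t-a_t-H_t$.

Let $P_X$ and $P_Y$ be the total lengths of the $X_t$ and of the $Y_t$. The right zone is given length $T\Omega+P_X-2M+U/2$. The left zone is given length $T\Omega+P_Y-M+TU$.

The *packing* $(t,c,t')$ assigns to the right zone $c$ long fillers, $T-c$ short fillers, and all jobs $X$ except $X_t$. It assigns to the left zone the other fillers and all jobs $Y$ except $Y_{t'}$. Each job is assigned to a zone inside its window. The load minus the length of the zone is

$$(c-t)U+a_t-U/2\ \text{ on the right},\qquad(t'-c)U-\eta_{t'}\ \text{ on the left}.\tag{17}$$

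So the packing fits if and only if $t'\le c\le t$.

**Proof of Proposition 5.** 1. Consider a feasible schedule of $F$. No filler fits in the middle zone, and both outer zones are shorter than $(T+1)\Omega$. So each outer zone holds exactly $T$ fillers. The right zone is shorter than $T\Omega+P_X$, and the left zone is shorter than $T\Omega+P_Y$. Hence some $X_t$ and some $Y_{t'}$ run in the middle zone. A third job $X$ or $Y$ does not fit there, as $2M+2\cdot0.9M>3.15M$. The outer zones therefore hold a packing $(t,c,t')$, and $t'\le t$.

The job $X_t$ starts no later than $M+2U\le1.1M$. If it followed $Y_{t'}$, it would end no earlier than $-U+2.9M\ge2.85M$, and would cover the window of $o$. So $X_t$ precedes $Y_{t'}$.

Now $X_t$ ends no earlier than $2M+tU$, and $Y_{t'}$ starts no later than $2M+t'U+H_{t'}+1$. Since $H_{t'}+1<U$, we get $t\le t'$. Thus $t=t'$, and the jobs $X_t$, $o$ and $Y_t$ run inside $[a_t,b_t]$.

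2. Use the packing $(t,t,t)$. Start $X_t$ at time $a$, process $o$ immediately after it, and finish $Y_t$ at time $b$. The idle interval between $o$ and $Y_t$ has length $H$. Both $o$ and this interval lie in $[2M+tU,\,2M+tU+H_t+1]\subseteq[2M,2.2M]$.

3. If $X_t$ or $Y_t$ is removed, take the schedule of part 2 with $[a,b]=[a_t,b_t]$. Then $[U,2M]$ or $[2.2M,3M]$, respectively, becomes idle.

If a filler is removed, take the same schedule for $t=1$. Move $X_1$ into the vacated place if it is in the right zone, and $Y_1$ if it is in the left zone. One of the same two intervals becomes idle.

If $o$ is removed, use the packing $(1,1,1)$. Put $Y_1$ at the start of the middle zone and $X_1$ at its end. The idle interval between them has length greater than $U$ and lies in $[0.85M,1.1M]$.

If the left wall is removed, use the packing $(1,1,2)$. If the right wall is removed, use $(1,2,2)$. By (17), only the zone next to the missing wall overflows, and by at most $U$. Place its jobs without idle time, starting from the outer end of the zone. They stay outside $[0,3M+U]$. Start $X_1$ at $a_1$, process $o$ immediately after it, and finish $Y_2$ at $b_2$. The interval $[2M+U+1,2M+2U+1]$ is idle.

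4. Take the schedule just described without the left wall, with a filler $l$ as the last job assigned to the left zone. This filler is running at time $-U-1$ and ends no later than $-1$. Interrupt it for one time unit to process the wall. It now ends no later than $0$, and no other job is moved.

The uninterrupted jobs have the required property. For the filler $l$, suppose that $A_l(r,d)>0$. Then $d>d_l-p_l>0$, so no part of $l$ is processed after $d$. At most $(r-r_l)^+$ time units of it are processed before $r$. Hence it spends at least $A_l(r,d)$ time units in $[r,d]$. □
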